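# How Much Communication Does Diffusion Model Training Need? A Theory for Arbitrary Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed training of diffusion models whose score is linear in $D$ trainable parameters, with one parameter block for each of $K$ noise levels. The features are arbitrary bounded functions, the data distribution needs only a second moment, and $m$ i.i.d. samples may be split among the workers in any way. We give a protocol in which each worker exchanges $\tilde O(D)$ numbers in total. The resulting sampler has expected squared Hellinger error $O(\mathcal E)+\tilde O(D/m)$, where $\mathcal E$ is the usual sum of approximation, discretization and initialization errors. A second protocol uses $\tilde O(\sqrt K)$ rounds, which is $\tilde O(\sqrt{d/\epsilon})$ in dimension $d$ at discretization error $\epsilon$. It pays a factor $\sqrt K$ in total communication and in the statistical term. Neither bound involves heterogeneity or a condition number, and the sizes of the features and parameters enter only logarithmically. In contrast, zero-respecting methods, which include pruned federated averaging with exact gradients, can need $\Omega(D)$ rounds for two workers in dimension two. Our server preconditions with samples from the partly trained model. The main tool is a stopping rule that turns Hellinger closeness of path laws into spectral closeness of Gram matrices.

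## 1. Introduction

The sampling theory of diffusion models begins with an accurate score estimate (Chen et al., 2023; Benton et al., 2024). When the data are spread over many workers, obtaining that estimate is a distributed optimization problem, and its cost is poorly understood.

Qiao et al. (2025) proposed to analyze training and generation together, for workers with heterogeneous data and limited resources. Their generation bound for pruned federated averaging contains the initial loss and a heterogeneity term, so it does not show that training produces an accurate generator. Three questions remain. **(1) Can collaboration reach the single-machine generation error under arbitrary heterogeneity? (2) How much must a worker communicate to reach it? (3) Does each noise level need its own rounds of synchronization?**

These questions are nontrivial even when only a linear head on fixed features is trained. Each noise level is then a least-squares problem. Gradient methods pay for its condition number, methods based on local solves need similar workers, and exchanging Hessians costs the square of the block size.

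Diffusion training has structure that general regression lacks. The inputs at one noise level are generated by the scores at higher noise levels. A server that has learned those scores can simulate the inputs and use their Gram matrix as a preconditioner. For general features, however, this matrix can be arbitrarily wrong: a rare region with large features may dominate it. Errors could also compound from one level to the next.

We solve both problems by stopping real and synthetic paths with a common rule. Paths are stopped only where the two populations have very different mass, so the mass removed can be charged to their Hellinger distance. The remaining Gram matrices agree up to logarithmic factors.

For bounded fixed features with a separate block at each noise level, our contributions are as follows.

- We obtain expected squared Hellinger error $O(\mathcal E)+\tilde O(D/m)$ with $\tilde O(D)$ communication per worker. Workers handle one block at a time and send only sums over their samples.
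- We reduce the number of rounds to $\tilde O(\sqrt K)$, at a factor $\sqrt K$ in communication and statistical error. Training then needs $\tilde O(\sqrt{d/\epsilon})$ synchronizations, although the sampler has $\tilde O(d/\epsilon)$ steps.
- We give instances on which, at fixed accuracy, our protocols need polylogarithmically many rounds and zero-respecting methods need $\Omega(D)$.

## 2. Related Work

For federated diffusion models, the closest analysis is that of Qiao et al. (2025). Wu and Huang (2026) prove client-specific oracle inequalities for neural score classes, leaving the optimization gap as a term. Moleri et al. (2026) bound the error of a one-shot mixture by the average local error. Peng et al. (2025) refine an aggregated model with samples from local models. These works do not bound the communication needed to reach the pooled statistical rate.

In distributed convex optimization, statistical preconditioning saves rounds when one machine's Hessian resembles the global one (Shamir et al., 2014; Hendrikx et al., 2020). Without similarity, Arjevani and Shamir (2015) prove condition-number lower bounds for a broad class of methods. Proposition 4.12 adapts their chain construction. Protocols for general regression with only logarithmic dependence on conditioning have a communication term quadratic in the number of parameters (Vempala et al., 2020; Ghadiri et al., 2024). Uploading selected raw samples is another option, but federated training is meant to avoid it.

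Several of our ingredients have precedents. Estimating curvature from model samples is familiar from natural gradients (Amari, 1998), and Lempereur et al. (2026) use Gram matrices of generated particles to impose moment constraints. Training one time step after another resembles forward training in imitation learning (Ross and Bagnell, 2010). Our trimming step adapts spectral filters from robust statistics (Dong et al., 2019), with the matrix-power potential used by Diakonikolas et al. (2023). Its parallel version uses random selection, as in parallel set cover (Berger et al., 1994). Frozen drifts are used to parallelize sampling from an already trained model (De Bortoli et al., 2025; Hu et al., 2025). Our contribution is the two-sided stopping rule, its Hellinger accounting, and the resulting training bounds.

## 3. Training Description

### 3.1. Data and model

There are $N$ workers, who together hold $m\ge2$ samples from a pooled distribution $q_0$ on $\mathbb R^d$. The Ornstein–Uhlenbeck forward process satisfies $e^tX_t=X_0+W_{e^{2t}-1}$ for a Brownian motion $W$. We use these rescaled coordinates and write $q_v=q_0*\mathcal N(0,vI)$. The schedule is
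$$v_k=(1-h)^kv_0,\qquad \gamma_k=hv_k,\qquad v_K=\delta,\qquad 0<h\le\tfrac12 .$$
Each sample is noised once by its owner, giving a *real path* $Y_k=X_0+W_{v_k}$, $0\le k\le K$. Let $Q$ be its law, and put $S_k=\nabla\log q_{v_k}(Y_k)$.

The score model is
$$s_\theta(y,k)=s_k^0(y)+\Phi_k(y)\theta^k,\qquad \theta^k\in\mathbb R^{D_k},\quad D_k\ge1,\quad D=\sum_{k<K}D_k .$$
All parties can evaluate the measurable functions $s_k^0$ and $\Phi_k$. Examples include a trainable last layer and the linearization of a pretrained network. The sampler starts from $Y_0\sim\mathcal N(0,v_0I)$ and iterates
$$Y_{k+1}=Y_k+\gamma_ka_k+\sqrt{\gamma_k}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I),\tag{1}$$
with drift $a_k=s_\theta(Y_k,k)$. Its path law is $P_\theta$ and its output law is $p_\theta$. The denoising loss at step $k$ is $\frac12|Z_k-\Psi_k\theta^k|^2$, where
$$\Psi_k=\sqrt{\gamma_k}\,\Phi_k(Y_k),\qquad Z_k=\gamma_k^{-1/2}(Y_{k+1}-Y_k)-\sqrt{\gamma_k}\,s_k^0(Y_k).$$

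Let $B\ge2$ be the bound in Assumption 4.2, and let $C_0$ be a large even absolute constant. Set
$$L=\lceil\log_2(BDKm)\rceil,\quad J=C_0L,\quad \lambda=\frac1{B^2m},\quad \Gamma=768J^5,\quad \kappa=2050\,\Gamma .$$
The map $\mathrm{rd}$ rounds a vector to the grid of spacing $1/(Bm\sqrt D)$. It returns zero if the vector has norm above $2^{J^2}$.

We also fix a polynomial $\psi$ of degree at most $10\kappa^2$ such that
$$\tfrac12\le\psi(x)^2\big(x+\tfrac1{4\kappa}\big)\le1\qquad(0\le x\le\kappa).\tag{2}$$
To obtain it, put $z=(x+\frac1{4\kappa})/(\kappa+\frac1{4\kappa})\ge1/(5\kappa^2)$, keep $10\kappa^2$ terms of the expansion of $z^{-1/2}$ in powers of $1-z$, and rescale. The coefficients are positive and decreasing, so the relative error is at most $(1-z)^{10\kappa^2}\le e^{-2}$.

### 3.2. One call

Both protocols use the same procedure, which we refer to as a *call*. For each call, every path carries an independent label $j\in\{1,\dots,J\}$ with probabilities $\omega_j\propto2^j$. Path laws include these labels. Stopping times refer to the filtration $\mathcal F_k$ generated by the labels and $Y_0,\dots,Y_k$.

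A call receives the $m$ real paths and $m$ synthetic paths held by the server. Their empirical measures are $\hat Q$ and $\hat P$. We write $\mu[f;E]$ for the integral of $f$ over $E$ under $\mu$. The call also receives a *window* $[\sigma,\rho)$, where $\sigma\le\rho\le K$ are stopping times.

The call maintains a stopping time $\tau_*$, initially $\rho$. A path is *active at* $k$ if $\sigma\le k<\tau_*$. The *cut* $(k,u,t)$ lowers $\tau_*$ to $k$ on every path that is active at $k$ and has $|\Psi_ku|^2>t$. Cuts apply to real and synthetic paths alike. For $\mu\in\{\hat Q,\hat P\}$, the current Gram matrix is
$$G_k(\mu)=\lambda I+\mu[\Psi_k^\top\Psi_k;\ \text{active at }k].$$
Below, $(\mu,\nu)$ is either $(\hat Q,\hat P)$ or $(\hat P,\hat Q)$. A call runs Balance and then Fit.

- **Sweep$(\mu,\nu)$.** Given directions $u_k$, put $f_k=|\Psi_ku_k|^2$. At the start, record $\nu_k(t)=\nu(\text{active at }k,\ f_k>t)$. The *current threshold* $t_k$ is the least $t\in\{1,2,4,\dots\}$ with
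$$\mu(\text{active at }k,\ f_k>t)\ge\Gamma\nu_k(t).$$
It exists because both sides eventually vanish. A *serial* sweep has one phase: for $k=0,1,\dots$ in order, it computes $t_k$ and applies $(k,u_k,t_k)$. A *parallel* sweep has phases $i=0,\dots,i_*=\lceil\log_2K\rceil$. Phase $i$ computes all current thresholds, selects each $k$ independently with probability $\pi_i=2^{i-i_*}$, and applies the selected cuts.

- **Trim$(\mu,\nu)$.** Given matrices $W_k$, perform $J^2$ sweeps. Before each, draw fresh uniform sign vectors $g_k$ and set
$$A_k=W_k^\top(G_k(\mu)-\lambda I)W_k,\qquad u_k=\mathrm{rd}\big(W_kA_k^{J/2}g_k\big).$$

- **Balance.** We suppress the index $k$. Start with $\tilde G_0=G(\hat P)$. For $j=1,\dots,J$, do the following.
  1. Run Trim$(\hat Q,\hat P)$ with $W=\tilde G_{j-1}^{-1/2}$. Record $\tau^{(j)}=\tau_*$ and $G_j=G(\hat Q)$.
  2. Run Trim$(\hat P,\hat Q)$ with $W=\tilde G_{j-1}^{-1/2}\,\psi\big(\tilde G_{j-1}^{-1/2}G_j\tilde G_{j-1}^{-1/2}\big)$. Record $\tilde G_j=G(\hat P)$.

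- **Fit.** At step $k$, put
$$w_k=\sum_j\omega_j1\{\sigma\le k<\tau^{(j)}\},\qquad \bar G=\sum_j\omega_jG_j,\qquad \bar M=\sum_j\omega_j\tilde G_{j-1}.$$
The loss $F_k(\theta^k)=\frac12\hat Q[w_k|Z_k-\Psi_k\theta^k|^2]+\frac\lambda2|\theta^k|^2$ has Hessian $\bar G$. Starting from zero, take $6\kappa^2J$ steps $\theta^k\leftarrow\theta^k-(\kappa\bar M)^{-1}\nabla F_k(\theta^k)$. Set $\hat\theta^k=\mathrm{rd}(\theta^k)$.

The call returns $\hat\theta$ and the stopping time $\tau=\tau^{(j)}$, where $j$ is the path's label for this call. It *accepts* the steps in $[\sigma,\tau)$. The label is used nowhere else in the call, so $w_k$ is the conditional probability that step $k$ is accepted.

Real Gram matrices are never formed. Workers supply only sums of matrix–vector products, gradients and counts. In particular, the output does not depend on how the samples are split.

### 3.3. Two protocols

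**Serial protocol.** Make one call with serial sweeps and window $[0,K)$. Operations at step $k$ depend only on the paths up to $Y_k$ and on operations at steps at most $k$, except that Fit also reads the real $Y_{k+1}$. We may therefore finish all work at step $k$ before starting step $k+1$. In between, the server advances its synthetic paths by (1) using $\hat\theta^k$. The synthetic chain is thus $P_{\hat\theta}$ itself. About earlier steps, a path needs to remember only the first sweep in which it was cut.

**Parallel protocol.** Let $\ell=\lceil\sqrt K\rceil$ and $\tau_0=0$, and use parallel sweeps. Call $r=1,\dots,2\ell$ has window $[\tau_{r-1},\rho_r)$ with $\rho_r=\min\{\tau_{r-1}+\ell,K\}$. It returns $(\hat\theta_r,\tau_r)$. Define
$$a_k=s_{\hat\theta_r}(Y_k,k)\quad(\tau_{r-1}\le k<\tau_r),\qquad a_{-1}=0 .$$
The synthetic chain $P_r$ of call $r$ uses drift $a_k$ for $k<\tau_{r-1}$ and the frozen vector $a_{\tau_{r-1}-1}$ afterwards. Each path therefore advances at its own pace. A final call, with window $[0,K)$ and synthetic chain $P_{2\ell+1}$, returns $\hat\theta$.

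In both protocols the trained generator is the ordinary sampler $P_{\hat\theta}$, with no stopping. We write $R$ for the number of calls, so $R=1$ or $R=2\ell+1$.

## 4. Main Results

We use $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which lies between $\mathrm{TV}^2$ and $\mathrm{KL}$. Its value for the restrictions to $\mathcal F_\tau$ is $H^2_\tau$. The symbol $\lesssim$ hides absolute constants. For $0\le f\le1$,
$$P[f]\le2P'[f]+2H^2(P,P').\tag{3}$$

**Assumption 4.1** (Data Distribution). The $m$ samples are i.i.d. from $q_0$, which has second moment $M_2<\infty$. Their allocation to workers is arbitrary and may depend on their values.

This covers arbitrary local laws $q_{n,0}$ when each sample first chooses its worker at random. If worker $n$ instead has a fixed number $m_n$ of samples, subsample using multinomial counts with total $\lfloor m/2\rfloor$ and probabilities $m_n/m$. By Chernoff's bound, this fails with probability at most $\sum_ne^{-m_n/6}$.

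**Assumption 4.2** (Bounded Features). We have $\|\sqrt{\gamma_k}\Phi_k(y)\|_{\rm op}\le B$ for all $k$ and $y$.

Fix any comparator $\theta_*$ with $|\theta_*|\le B$. Put $a_k^*=s_{\theta_*}(Y_k,k)$ and
$$\epsilon_{\rm app}=\sum_{k<K}\gamma_kQ\big[|a_k^*-S_k|^2\big],\qquad \mathcal E=\epsilon_{\rm app}+dh(1+Kh)+\frac{M_2}{v_0}.$$
We may assume $\mathcal E<\infty$. The proof has three steps.

**Step 1:** Lemmas 4.3 and 4.4 bound the distance between stopped path laws by a truncated score error.

**Step 2:** Lemmas 4.5–4.8 show that a call balances the Gram matrices, stops little mass, and fits the steps it accepts.

**Step 3:** Theorem 4.9 combines these estimates. For the parallel protocol, it also counts how often a path is interrupted.

**Lemma 4.3** (Time Discretization Error). *Under $Q$, the sequence $S_k$ is a martingale. With $S_{-1}=0$,*
$$\sum_{k=0}^K\gamma_kQ\big[|S_k-S_{k-1}|^2\big]\le dh(1+Kh).\tag{4}$$
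*Moreover, $Z_k=\Psi_k\theta_*^k+b_k+\zeta_k$, where $\zeta_k\sim\mathcal N(0,I)$ is independent of $Y_0,\dots,Y_k$, and*
$$\sum_k\mathbb E|b_k|^2\lesssim\mathcal E,\qquad \mathrm{KL}(Q\|P_{\theta_*})\lesssim\mathcal E .$$

*Proof.* This is a standard argument (cf. Benton et al., 2024). Let $S(v)=\nabla\log q_v(X_0+W_v)$. For $v'<v$ we have $\nabla q_v=\nabla q_{v'}*\mathcal N(0,(v-v')I)$, so $S(v)$ is a martingale as $v$ decreases. Tweedie's formula gives $I_k:=Q[|S_k|^2]\le d/v_k$. Summation by parts shows that the left side of (4) equals $\sum_{k<K}h\gamma_kI_k+\gamma_KI_K$. This proves (4).

The reverse SDE gives $Y_{k+1}-Y_k=\int_{v_{k+1}}^{v_k}S(v)\,dv+\sqrt{\gamma_k}\zeta_k$. Hence $b_k=\gamma_k^{-1/2}\int_{v_{k+1}}^{v_k}(S(v)-a_k^*)\,dv$. By Cauchy–Schwarz and orthogonality of martingale increments,
$$\sum_k\mathbb E|b_k|^2\le\sum_k\int_{v_{k+1}}^{v_k}\mathbb E|S(v)-a_k^*|^2dv\le\epsilon_{\rm app}+\sum_{k<K}\gamma_k(I_{k+1}-I_k)\lesssim\mathcal E .$$
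The Girsanov bound (Chen et al., 2023) states that $\mathrm{KL}(Q\|P_{\theta_*})$ is at most half the sum of integrals above, plus the KL divergence of the initial laws. The latter is at most $M_2/(2v_0)$ by convexity. □

**Lemma 4.4** (Distance between Stopped Path Measures). *Let $P$ be the chain (1) with any adapted drift $a_k$, and let $\tau\le K$ be a stopping time. With $U=\sum_{k<\tau}\gamma_k|a_k-a_k^*|^2$,*
$$H_\tau^2(Q,P)\lesssim\mathcal E+Q[1\wedge U].$$

*Proof.* Write $P^*=P_{\theta_*}$ and $z=P^*[1\wedge U]$. Let $\tau'$ be the first $k<\tau$ with $\sum_{i\le k}\gamma_i|a_i-a_i^*|^2>1$, or $\tau$ if there is none. The chain rule for KL gives $H_{\tau'}^2(P^*,P)\le z/2$.

The event $E=\{\tau'<\tau\}$ belongs to $\mathcal F_{\tau'}$ and has $P^*(E)\le z$. Applying (3) on $\mathcal F_{\tau'}$ gives $P(E)\le3z$. The two stopped $\sigma$-fields agree outside $E$, so $H_\tau^2(P^*,P)\le z/2+4z$. Finally, (3) and Lemma 4.3 give $z\lesssim Q[1\wedge U]+\mathcal E$. The triangle inequality completes the proof. □

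We now analyze a call. It contains at most $2J^4$ phases.

**Lemma 4.5** (Effect of a Sweep). *After a sweep, for every $k$,*
$$\mu[f_k;\text{active at }k]\le1+2\Gamma\,\nu[f_k;\text{active at }k\text{ before the sweep}].\tag{5}$$
*With probability at least $1-1/m$, in every phase $c$ of every call, the set $E_c$ of paths on which $\tau_*$ decreases satisfies*
$$\nu(E_c)\le\frac{12J}{\Gamma}\,\mu(E_c).\tag{6}$$

*Proof.* Every step is cut in the last phase, so surviving paths have $f_k\le t_k$. For dyadic $t<t_k$, minimality of $t_k$ bounds the surviving $\mu$-mass of $\{f_k>t\}$ by $\Gamma\nu_k(t)$. Now (5) follows from $f-1\le\sum_{t<f}t\le2f$, where $t$ ranges over $1,2,4,\dots$.

In a serial sweep, the $\mu$-paths cut at different steps are disjoint. Thus $\nu(E_c)\le\sum_k\nu_k(t_k)\le\mu(E_c)/\Gamma$.

For a parallel sweep, fix one $\mu$-path. Let $F_i$ be the set of steps at which it is active with $f_k>t_k$ at the start of phase $i$. The numbers $\nu_k(t)$ are fixed and the active sets shrink, so thresholds can only increase. Hence $F_{i+1}$ contains only elements of $F_i$ that precede every selected element of $F_i$. It follows that $|F_{i+1}|\le J/\pi_i$, except with probability $e^{-J}$.

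Together with $\pi_0|F_0|\le1$, this bounds the conditional mean number of selected elements of each $F_i$ by $2J$. By Chernoff's bound, that number is at most $12J$, except with probability $2^{-12J}$. A union bound covers all $m$ paths and $2RJ^4$ phases when $C_0$ is large. On the resulting event,
$$\nu(E_c)\le\sum_{k\text{ selected}}\nu_k(t_k)\le\frac1\Gamma\sum_{k\text{ selected}}\mu(\text{active at }k,\ f_k>t_k)\le\frac{12J}\Gamma\mu(E_c).\qquad\square$$

**Lemma 4.6** (Spectral Balance). *With probability at least $1-1/m$, at every step of every call,*
$$\frac1{6\kappa}\bar M\preceq\bar G\preceq\kappa\bar M.\tag{7}$$

*Proof.* Fix a step and a Trim whose input satisfies $W^\top G(\nu)W\preceq I$. We first show that its output satisfies
$$W^\top G(\mu)W\preceq(\kappa/2)I,\tag{8}$$
except with probability $9D2^{-J}$.

The input condition gives $\lambda W^\top W\preceq I$, so $\|A\|\le B^2/\lambda\le2^{4L}$. Consider a sweep that changes $A$ to $A'\preceq A$. Its unrounded direction $u^\circ=WA^{J/2}g$ has norm below $2^{J^2}$. For each path, put
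$$\phi=|\Psi u^\circ|^2,\qquad \bar\phi=\mathbb E_g\phi=\operatorname{tr}(W^\top\Psi^\top\Psi WA^J).$$
In both protocols, $g$ is independent of $W$, of the features at this step, and of the active sets at this step before the sweep. A positive semidefinite quadratic form in signs satisfies $\mathbb E_g\phi^2\le3\bar\phi^2$. The Paley–Zygmund inequality therefore gives $\Pr(\phi<\bar\phi/4)\le13/16$.

Rounding ensures $\phi\le2f+2$ and $f\le2\phi+2$. Since $G(\nu)$ only decreases, (5) yields
$$\mu[\phi;\text{active after}]\le12\Gamma+8\Gamma\,g^\top A^Jg .$$
If $x$ is a unit eigenvector of $A'$ with eigenvalue $\alpha$, Jensen's inequality gives $x^\top A^Jx\ge(x^\top Ax)^J\ge\alpha^J$. Therefore
$$\operatorname{tr}(A')^{J+1}\le\operatorname{tr}(A'A^J)=\mu[\bar\phi;\text{active after}]\le4\mu[\phi;\text{active after}]+\mu[\bar\phi;\text{active before},\ \phi<\bar\phi/4].$$
Average the resulting upper bound over $g$, and use $32\Gamma x^J\le x^{J+1}/16+32\Gamma(512\Gamma)^J$ for $x\ge0$. We obtain
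$$\mathbb E\operatorname{tr}(A')^{J+1}\le\mathbb E\Big[48\Gamma+32\Gamma\operatorname{tr}A^J+\tfrac{13}{16}\operatorname{tr}A^{J+1}\Big]\le\tfrac78\,\mathbb E\operatorname{tr}A^{J+1}+D(512\Gamma)^{J+1}.$$
The initial trace is at most $D2^{4L(J+1)}$. After $J^2$ sweeps, its expectation is at most $9D(512\Gamma)^{J+1}$. Markov's inequality gives $\|A\|\le1024\Gamma$ with the stated probability. Adding the ridge term proves (8).

Now apply (8) successively within Balance, with a union bound over all steps and Trims. The first Trim of pass $j$ gives $G_j\preceq\kappa\tilde G_{j-1}$. By (2), the matrix $W$ of the second Trim then satisfies
$$\tfrac12I\preceq W^\top\big(G_j+\tfrac1{4\kappa}\tilde G_{j-1}\big)W\preceq I .$$
Its input condition therefore holds, and (8) gives $\tilde G_j\preceq\kappa G_j+\frac14\tilde G_{j-1}$.

Averaging the first relation gives $\bar G\preceq\kappa\bar M$. Since $\omega_{j+1}=2\omega_j$, the second gives
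$$\bar M=\omega_1\tilde G_0+2\sum_{j<J}\omega_j\tilde G_j\preceq\omega_1\tilde G_0+2\kappa\bar G+\tfrac12\bar M .$$
Finally, $\omega_1\tilde G_0\preceq2^{1-J}(B^2+\lambda)I\preceq\lambda I\preceq\bar G$. This proves (7). □

Trimming either side can create new violations on the other. The geometric weights give (7) without waiting for this process to end.

The stopping rules are learned from the paths, so we must next transfer their properties to fresh paths. The *record* of a run consists of its rounded directions, its cuts and its fitted parameters. Each call has $O(L^3)$ sweeps, and each rounded coordinate takes $O(L^2)$ bits. Each phase takes $O(K\log J)$ further bits, and $K\le D$. Thus records lie in a fixed set of size $2^{O(RDL^5)}$.

A fixed record determines all stopping times and drifts as functions on path space. The real paths are i.i.d., and so are the synthetic paths obtained from that record and the server's independent noise and labels. Put $\eta=C_1RDL^5/m$ for a large absolute constant $C_1$. Multiplicative Chernoff bounds and a union bound over records give, with probability at least $1-1/m$,
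$$\hat Q[f]\le2Q[f]+\eta,\qquad Q[f]\le2\hat Q[f]+\eta,\tag{9}$$
and the same inequalities for each call's pair $(\hat P,P)$. Here $f$ ranges over the indicators of the sets $E_c$ and $\{\tau_*<\rho\}$, and over the functions $1\wedge U$ in Lemma 4.8.

Since (9) holds for all records, it holds for the realized one. Below, $Q$ and $P$ integrate over a fresh path with the record fixed, and $\mathbb E$ averages over training.

**Lemma 4.7** (Cost of Stopping). *If (6) and (9) hold, every call with synthetic chain $P$ satisfies*
$$Q(\tau<\rho)\le4H_\tau^2(Q,P)+18J^4\eta .$$

*Proof.* Let $E=\{\tau_*<\rho\}$ at the end of the call, and put $\alpha=Q(E)+P(E)$. Partition $E$ into sets $E_c'\subseteq E_c$ according to the last phase in which $\tau_*$ decreased. Each $E_c'$ belongs to $\mathcal F_{\tau_*}$, since it is defined by comparing two intermediate stopping times with the final one.

We have $E_c\subseteq E$ and $12J/\Gamma=1/(64J^4)$. Thus (6) and (9) imply
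$$\min\{Q(E_c'),P(E_c')\}\le\frac{\alpha+\eta}{16J^4}+\eta .$$
Apply $(\sqrt x-\sqrt y)^2\ge\frac12(x+y)-2\min\{x,y\}$ to the masses of these at most $2J^4$ sets. This gives
$$H_{\tau_*}^2(Q,P)\ge\frac\alpha2-\frac{\alpha+\eta}4-4J^4\eta .$$
Since $\tau\ge\tau_*$, we have $H_\tau^2\ge H_{\tau_*}^2$ and $\{\tau<\rho\}\subseteq E$. The claim follows. □

**Lemma 4.8** (Error on Accepted Steps). *Consider either the last call alone, or the first $2\ell$ calls of the parallel protocol. Let $U$ be the sum of $|\Psi_k(\hat\theta^k-\theta_*^k)|^2$ over these calls and their accepted steps, using each call's own output. Then*
$$\mathbb E\,Q[1\wedge U]\lesssim\mathcal E+\eta .$$

*Proof.* Fix a call and a step $k$. Let $\bar\theta$ minimize $F_k$, and put $e=\bar\theta-\theta_*^k$. The normal equations read $\bar Ge=\hat Q[w_k\Psi_k^\top(b_k+\zeta_k)]-\lambda\theta_*^k$. By Cauchy–Schwarz,
$$\|e\|_{\bar G}\le\big(\hat Q[w_k|b_k|^2]+\lambda|\theta_*^k|^2\big)^{1/2}+\big\|\hat Q[w_k\Psi_k^\top\zeta_k]\big\|_{\bar G^{-1}}.$$

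In every call, the weights at step $k$ depend only on auxiliary randomness and the real paths up to $Y_k$. This follows by induction on $k$, because a synthetic $Y_k$ uses only cuts and fitted blocks at steps below $k$. The vectors $\zeta_k$ are therefore independent of these weights and features. The square of the last term has conditional expectation
$$m^{-1}\operatorname{tr}\big(\bar G^{-1}\hat Q[w_k^2\Psi_k^\top\Psi_k]\big)\le D_k/m .$$

Suppose (7) holds at this step of this call. The final iterate satisfies $\|\theta^k-\bar\theta\|_{\bar G}\le e^{-J}\|\bar\theta\|_{\bar G}$, so
$$\|\theta^k-\theta_*^k\|_{\bar G}\le2\|e\|_{\bar G}+\sqrt\lambda\,|\theta_*^k| .$$
Rounding changes $\Psi_k\theta^k$ by at most $1/m$, unless $|\theta^k|>2^{J^2}$. In that case $\|\theta^k-\theta_*^k\|_{\bar G}\ge1$. In either case,
$$\hat Q\big[w_k\big(1\wedge|\Psi_k(\hat\theta^k-\theta_*^k)|^2\big)\big]\lesssim\|e\|_{\bar G}^2+\lambda|\theta_*^k|^2+m^{-2}.$$

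The call's labels are independent of its inputs, its fitted parameters and the event (7) for that call. In expectations, we may therefore replace $w_k$ by the indicator of acceptance, both here and in $\hat Q[w_k|b_k|^2]$. The accepted intervals of the calls under consideration are disjoint, so each $|b_k|^2$ is counted at most once. Summing, and allowing for the failure of Lemma 4.6, gives
$$\mathbb E\,\hat Q[1\wedge U]\lesssim\sum_k\mathbb E|b_k|^2+RD/m .$$
Now apply Lemma 4.3 and (9). □

**Theorem 4.9** (Generation Error Bound). *Suppose Assumptions 4.1 and 4.2 hold. For any number of workers, any allocation of the samples and any comparator with $|\theta_*|\le B$, the following statements hold.*

*(a) The serial protocol satisfies*
$$\mathbb E\,H^2(q_\delta,p_{\hat\theta})\lesssim\mathcal E+\frac{DL^9}{m}.$$
*Each worker sends and receives $O(DL^{14})$ real numbers in total. There are $O(KL^{14})$ rounds, each involving one parameter block.*

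*(b) The parallel protocol satisfies*
$$\mathbb E\,H^2(q_\delta,p_{\hat\theta})\lesssim\mathcal E+\frac{\sqrt K\,DL^9}{m}.$$
*It uses $O(\sqrt K\,L^{14})$ rounds, with $O(DL^2)$ real numbers per worker in each round.*

*Both protocols use $\mathrm{poly}(m,d,D,L)$ evaluations of $s^0$ and $\Phi$ and standard linear-algebra operations.*

*Proof.* A call has $O(L^3)$ sweeps. Computing a direction takes $O(L)$ applications of $W$ or $W^\top$, each using $O(\kappa^2)=O(L^{10})$ real Gram–vector products. A phase needs $O(L^2)$ counts per step, and Fit takes $O(L^{11})$ gradients. The parallel protocol handles all steps in the same rounds. This gives the resource bounds.

The events in (6), (7) and (9) fail with total probability at most $3/m$. Since $H^2\le2$, their failure contributes only $O(1/m)$. Put $\Delta=\mathcal E+L^4\eta$. By data processing, it suffices to prove $\mathbb EH^2(Q,P_{\hat\theta})\lesssim\Delta$.

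Let $\tau$ and $U$ belong to the last call. Lemma 4.4 at time $K$ gives
$$H^2(Q,P_{\hat\theta})\lesssim\mathcal E+Q[1\wedge U]+Q(\tau<K).$$
By Lemma 4.8, it remains to show that
$$\mathbb E\,Q(\tau<K)\lesssim\Delta.\tag{10}$$

**Serial protocol.** The synthetic chain is $P_{\hat\theta}$. Lemmas 4.4 and 4.8 give $\mathbb EH_\tau^2(Q,P_{\hat\theta})\lesssim\Delta$. Lemma 4.7 then proves (10).

**Parallel protocol.** Set $a_{-1}^*=0$, and for $r\le2\ell$ define
$$U'=\sum_{k<\tau_{2\ell}}\gamma_k|a_k-a_k^*|^2,\qquad V_r=\sum_{\tau_{r-1}\le k<\tau_r}\gamma_k|a_{\tau_{r-1}-1}-a_k^*|^2 .$$
Lemmas 4.4 and 4.7, applied to $P_r$, give
$$Q(\tau_r<\rho_r)\lesssim\Delta+Q[1\wedge U']+Q[1\wedge V_r].\tag{11}$$
Write $\sigma=\tau_{r-1}$ and decompose the frozen-drift error as
$$a_{\sigma-1}-a_k^*=(a_{\sigma-1}-a_{\sigma-1}^*)+(a_{\sigma-1}^*-S_{\sigma-1})+(S_{\sigma-1}-S_\sigma)+(S_\sigma-S_k)+(S_k-a_k^*).$$
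Nonempty accepted intervals have distinct starting points and length at most $\ell$, and $\gamma_k$ decreases in $k$. We use these facts to sum the weighted squares of each term over all calls.

The first term contributes at most $\ell U'$. After each call's contribution is truncated at one, the total is at most $2\ell(1\wedge U')$.

The second, third and fifth terms contribute $O(\ell\mathcal E)$ in $Q$-expectation, by the definition of $\epsilon_{\rm app}$ and (4).

For the fourth term, fix $0\le i<\ell$. The weight $\gamma_{\sigma+i}1\{\sigma+i<K\}$ is $\mathcal F_\sigma$-measurable. Optional stopping at $(\sigma+i)\wedge\tau_r$ gives
$$Q\big[\gamma_{\sigma+i}|S_{\sigma+i}-S_\sigma|^2;\ \sigma+i<\tau_r\big]\le Q\Big[\sum_{\sigma<k\le\tau_r}\gamma_k|S_k-S_{k-1}|^2\Big].$$
Summing over $i$ and $r$ gives at most $\ell\mathcal E$, again by (4).

Consequently, (11) and Lemma 4.8 imply
$$\sum_{r=1}^{2\ell}\mathbb E\,Q(\tau_r<\rho_r)\lesssim\ell\Delta .$$
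If $\tau_{2\ell}<K$, every call with $\tau_r=\rho_r$ advanced the path by exactly $\ell$ steps. Since $\ell^2\ge K$, there were fewer than $\ell$ such calls, and so more than $\ell$ calls were interrupted. Markov's inequality gives $\mathbb E\,Q(\tau_{2\ell}<K)\lesssim\Delta$.

Lemma 4.4 at time $K$ now yields
$$\mathbb EH^2(Q,P_{2\ell+1})\lesssim\mathcal E+\mathbb E\,Q[1\wedge U']+\mathbb E\,Q(\tau_{2\ell}<K)\lesssim\Delta .$$
Applying Lemma 4.7 to the final call proves (10). □

*Remark* 4.10 (Hyperparameter Selection). For $0<\epsilon<1$, take
$$v_0=\max\{M_2/\epsilon,\ e\delta\},\qquad T=\log(v_0/\delta),\qquad K=\lceil2dT^2/\epsilon\rceil,\qquad h=1-e^{-T/K}.$$
Since $h\le T/K$, we have $\mathcal E\le\epsilon_{\rm app}+2\epsilon$. The serial protocol reaches error $O(\epsilon_{\rm app}+\epsilon)$ with $m=\tilde O(D/\epsilon)$ pooled samples, even if each worker has only one. The parallel protocol reaches it in $\tilde O(\sqrt{d/\epsilon})$ rounds with $m=\tilde O(D\sqrt d/\epsilon^{3/2})$.

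*Remark* 4.11 (Individual Workers). One unconditional generator cannot approximate two distant local laws, which is why we target the pooled law. For individual targets, suppose each sample chooses worker $n$ with a known probability $\alpha_n$, and let $s^0$ and $\Phi$ depend on $n$. Put $n$ in $\mathcal F_0$, draw it for each synthetic path, and use conditional scores in $\mathcal E$. The same proof bounds $\mathbb E\sum_n\alpha_nH^2(q_{n,\delta},p_{\hat\theta,n})$.

Finally, we compare with methods that access the model only through local gradients. A *zero-respecting* method maintains a set of discovered coordinates, initially empty. Within a round, each worker may repeatedly add to its own copy any coordinate in which its population gradient is nonzero at some vector supported on that copy. The copies are merged after the round, and the output is supported on the discovered set. This includes the scheme of Qiao et al. (2025) started at zero with exact gradients, for any masks and any number of local steps. It also allows momentum and control variates.

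**Proposition 4.12** (Cost of Zero-Respecting Methods). *There is an absolute $c_0>0$ such that, for all integers $D'\ge2$ and all $0<\epsilon<c_0$, some instance satisfying Assumptions 4.1 and 4.2 has*
$$N=d=2,\quad \mathcal E\le3\epsilon,\quad K=O\big(\epsilon^{-1}\log^2(D'/\epsilon)\big),\quad D=D'+K-1,\quad B\le(D'/\epsilon)^{O(1)},$$
*and every zero-respecting method has $H^2(q_\delta,p_\theta)\ge c_0$ after at most $D'-2$ rounds.*

The proof is in Appendix A. For fixed small $\epsilon$, Theorem 4.9 reaches error $O(\epsilon)$ on these instances in polylogarithmically many rounds.

## 5. Conclusion

For bounded fixed features with a separate block at each noise level, distributed diffusion training reaches the parametric rate in Hellinger distance, up to logarithmic factors and the usual error $\mathcal E$. Its communication per worker is nearly linear in the model size, however the data are split. With more samples and communication, about $\sqrt K$ rounds suffice. Both results use the model to generate its own training inputs, and use a stopping rule to make those inputs a valid preconditioner.

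## A. Proof of Proposition 4.12

**Instance.** Put $x_0=D'/\epsilon$. Two equally weighted workers, indexed by $\pm$, have point masses at $(\pm x_0,0)$. Take $\delta=1$ and the schedule of Remark 4.10. At steps $k<K-1$, let $s_k^0$ be the exact pooled score and use one identically zero feature.

At the last step, write $v=v_{K-1}\le2$ and $\gamma=\gamma_{K-1}$. Let $\pi=\Pr(\mathcal N(0,v)>x_0)\le e^{-x_0^2/4}$. Let $\Lambda_+$ and $\Lambda_-$ be the Laplacians of the even and odd edges of the path on $\{1,\dots,D'\}$. Define
$$\Sigma_\pm=D'\Lambda_\pm+4\pi D'I,\qquad A_\pm=\frac{(1-\pi)\Sigma_\pm-\pi\Sigma_\mp}{1-2\pi}.$$
Since $\|\Lambda_\pm\|\le2$ and $\pi\le1/4$, both $A_\pm$ are positive semidefinite. They satisfy $(1-\pi)A_\pm+\pi A_\mp=\Sigma_\pm$.

Let $\chi(y_2)\in\{\pm1\}^{D'}$ encode the first $D'$ binary digits of the $\mathcal N(0,v)$ distribution function at $y_2$. Under either worker's law, these are uniform signs independent of the first-coordinate path. With $c=40x_0$, the model at the last step is
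$$s_\theta(y)=\nabla\log q_v(y)+\frac c\gamma\,r_\theta(y)\,e_1,\qquad r_\theta(y)=\theta_1-1+\big\langle\chi(y_2),A_{\operatorname{sign}y_1}^{1/2}\theta\big\rangle .$$
The all-ones comparator has $\epsilon_{\rm app}=4\pi c^2(D')^2/\gamma\le\mathrm{poly}(x_0)e^{-x_0^2/4}$. This is at most $\epsilon$ when $c_0$ is small. The bounds on $\mathcal E$, $K$ and $B$ follow.

**Slow discovery.** Worker $\pm$'s population loss is a quadratic in $\theta_1$ plus $\frac{c^2}{2\gamma}\theta^\top\Sigma_\pm\theta$. Each $\Sigma_\pm$ couples only disjoint pairs of adjacent coordinates. After $r$ rounds, the discovered coordinates therefore lie in $\{1,\dots,r+1\}$. For $r\le D'-2$, the output has $\theta_{D'}=0$.

**Generation error.** If $\theta_{D'}=0$, Cauchy–Schwarz gives
$$\theta^\top(A_++A_-)\theta\ge D'\sum_j(\theta_{j+1}-\theta_j)^2\ge\theta_1^2 .$$
For at least one sign of $y_1$, the conditional second moment of $r_\theta$ is thus at least $(\theta_1-1)^2+\theta_1^2/2\ge1/3$. By Paley–Zygmund, $|c\,r_\theta|>11x_0$ with $q_v$-probability at least $3/32$.

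The model's output equals the output of the exact-score sampler plus $c\,r_\theta e_1$. By the proof of Lemma 4.3 and Pinsker's inequality, that sampler's path law is within $O(\sqrt\epsilon)$ of $Q$ in total variation. Hence
$$p_\theta(|y_1|>2x_0)\ge3/32-O(\sqrt\epsilon),\qquad q_\delta(|y_1|>2x_0)\le2e^{-x_0^2/2}.$$
Since $H^2\ge\mathrm{TV}^2$, the claim follows for small $c_0$. □

## B. Discussion

The theorem covers fixed features and does not address feature learning. A linear model with parameters shared across noise levels is contained in our class, but untying it multiplies its dimension by $K$. The guarantee is in Hellinger distance rather than KL divergence, and it is informative only when $\mathcal E$ is small.

The serial protocol chooses which block the workers hold, so it is not an analysis of arbitrary pruning masks. The server must be able to simulate the model and factor one block's Gram matrices. Workers send only sums, but we claim no formal privacy guarantee.

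The logarithmic factors are large and have not been optimized. Proposition 4.12 applies only to zero-respecting methods. We do not know whether $\sqrt d$ rounds are necessary for protocols that may simulate the model, or whether the costs of the two protocols can be attained together.
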